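# A Short Proof of Group Consistency for Common Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurements from a group of subjects often consist of a shared component and of additive noise whose covariance differs from subject to subject. Zhitnikov, Mulayoff and Michaeli (2018) proposed a greedy estimator of the shared covariance. Their main theorem states that it converges almost surely as the group grows. Their proof, written out in dimension two, tracks the estimated eigenvectors using two auxiliary lemmas and treats repeated eigenvalues separately. In this paper, we give a short, self-contained proof that covers all dimensions and all spectra at once. The key observation is that, in the basis computed by the algorithm, every entry of the estimation error is exactly an entry of a single subject's noise covariance. One application of the Cauchy–Schwarz inequality then bounds the error.

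## 1. Introduction

Group studies in neuroscience and medicine seek structure that is shared by subjects who otherwise differ. When the differences are additive, averaging the subjects' covariance matrices does not recover the shared covariance, because positive semidefinite (PSD) perturbations cannot cancel. Zhitnikov et al. (2018) therefore replaced the average by a minimum. Their algorithm builds an orthonormal basis one vector at a time, each time choosing the direction and the subject with the least variance. Their Theorem 1 asserts that the resulting estimate is *group consistent*, meaning that it tends to the shared covariance as the number of subjects increases.

The only earlier proof that we know of is the original one. It shows that the estimated eigenvectors converge when the eigenvalues are distinct, and uses a second argument when they coincide. It is given for $2\times2$ matrices, with a remark that higher dimensions are similar. From dimension three on, however, one must also handle minimization over sets that depend on the errors of the earlier steps.

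This issue is familiar from the analysis of deflation methods for principal component analysis. For example, Liao et al. (2024) bounded the propagation of eigenvector errors in terms of spectral gaps, while Allen-Zhu & Li (2016) and Jambulapati et al. (2024) obtained gap-free guarantees for deflation with an approximate eigenvector oracle.

In this paper we show that group consistency needs no analysis of error propagation. Each step of the algorithm solves an eigenvalue problem *exactly* for one of the subjects, and this yields an identity for the entries of the error. The remaining ingredients are standard. Judging a computed eigenbasis by its residuals, rather than by its distance from a true eigenbasis, is a classical viewpoint in numerical linear algebra (Parlett, 1998). Controlling quadratic forms through a finite net on the sphere is routine in probability (Vershynin, 2018). We do not invoke a result from any of these works.

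## 2. Problem formulation

We work in the setting of Zhitnikov et al. (2018). Subject $j$ is described by a random vector $\boldsymbol{x}_j=\boldsymbol{u}+\boldsymbol{v}_j$ in $\mathbb{R}^d$, where the noise $\boldsymbol{v}_j$ is independent of the common component $\boldsymbol{u}$. The covariance matrices thus satisfy

$$\boldsymbol{\Sigma}_{\boldsymbol{x}_j}=\boldsymbol{\Sigma}_{\boldsymbol{u}}+\boldsymbol{\Sigma}_{\boldsymbol{v}_j}. \tag{1}$$

Here $\boldsymbol{\Sigma}_{\boldsymbol{u}}$ is a fixed PSD matrix, and $\boldsymbol{\Sigma}_{\boldsymbol{v}_1},\boldsymbol{\Sigma}_{\boldsymbol{v}_2},\ldots$ are independent copies of a random PSD matrix $\boldsymbol{\Sigma}_{\boldsymbol{v}}$. The task is to recover $\boldsymbol{\Sigma}_{\boldsymbol{u}}$ from $\boldsymbol{\Sigma}_{\boldsymbol{x}_1},\ldots,\boldsymbol{\Sigma}_{\boldsymbol{x}_m}$.

We use the Euclidean norm for vectors and the Frobenius norm for matrices. Since $d$ is fixed, the choice of matrix norm has no effect on convergence.

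## 3. Common covariance estimation

We first recall the estimator, keeping a record of the subject selected at each step.

> **Algorithm 1** (Zhitnikov et al., 2018)
>
> **Input:** $\boldsymbol{\Sigma}_{\boldsymbol{x}_1},\ldots,\boldsymbol{\Sigma}_{\boldsymbol{x}_m}$.
>
> **For** $k=1,\ldots,d$: let $\mathcal{S}_k$ be the set of unit vectors orthogonal to $\hat{\boldsymbol{q}}_1,\ldots,\hat{\boldsymbol{q}}_{k-1}$. Choose
> $$(\hat{\boldsymbol{q}}_k,\,j_k)\in\operatorname*{arg\,min}_{\boldsymbol{q}\in\mathcal{S}_k,\ 1\le j\le m}\ \boldsymbol{q}^T\boldsymbol{\Sigma}_{\boldsymbol{x}_j}\boldsymbol{q}, \tag{2}$$
> breaking ties arbitrarily, and let $\hat\lambda_k$ be the minimal value.
>
> **Output:** $\hat{\boldsymbol{\Sigma}}_{\boldsymbol{u}}^m=\sum_{k=1}^d\hat\lambda_k\hat{\boldsymbol{q}}_k\hat{\boldsymbol{q}}_k^T$.

The idea of our proof is to use the optimality in (2) once in each variable. Optimality in $j$ says that the selected subject is the least noisy one in direction $\hat{\boldsymbol{q}}_k$. Optimality in $\boldsymbol{q}$ says that, in the computed basis, the $k$th column of the estimate agrees with that of the selected subject from the diagonal down. This part of the error is therefore made of that subject's noise alone.

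### 3.1. Group consistency

The following is Theorem 1 of Zhitnikov et al. (2018).

**Theorem 1** (Group consistency). *Suppose that there is an $\alpha>0$ with*

$$\mathbb{P}\left(\lambda_{\max}(\boldsymbol{\Sigma}_{\boldsymbol{v}})\le\alpha\right)=1, \tag{3}$$

*and that for all unit vectors $\boldsymbol{q}$ and all $\epsilon>0$,*

$$\mathbb{P}\left(\boldsymbol{q}^T\boldsymbol{\Sigma}_{\boldsymbol{v}}\boldsymbol{q}\le\epsilon\right)>0. \tag{4}$$

*Then $\|\hat{\boldsymbol{\Sigma}}_{\boldsymbol{u}}^m-\boldsymbol{\Sigma}_{\boldsymbol{u}}\|\to0$ almost surely as $m\to\infty$.*

*Proof.* Fix $\epsilon>0$. By (3), after discarding a null event, $\lambda_{\max}(\boldsymbol{\Sigma}_{\boldsymbol{v}_j})\le\alpha$ for all $j$.

*Step 1: every direction has a subject with little noise.* Choose a finite set $\mathcal{N}$ of unit vectors such that every unit vector lies within $\epsilon/(2\alpha)$ of a point of $\mathcal{N}$. By (4) and independence, almost surely each $\boldsymbol{p}\in\mathcal{N}$ has an index $j$ with $\boldsymbol{p}^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\boldsymbol{p}\le\epsilon$. Take the first such index for each $\boldsymbol{p}$, and let $M$ be the largest of them. For unit vectors $\boldsymbol{p},\boldsymbol{q}$, we have

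$$\boldsymbol{q}^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\boldsymbol{q}-\boldsymbol{p}^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\boldsymbol{p}=(\boldsymbol{q}-\boldsymbol{p})^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}(\boldsymbol{q}+\boldsymbol{p})\le2\alpha\|\boldsymbol{q}-\boldsymbol{p}\|.$$

Therefore,

$$\min_{j\le m}\ \boldsymbol{q}^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\boldsymbol{q}\le2\epsilon\qquad\text{for all unit }\boldsymbol{q}\text{ and all }m\ge M. \tag{5}$$

*Step 2: every entry of the error is an entry of the noise.* Fix $m\ge M$ and $1\le k\le l\le d$, and write $j=j_k$. We claim that

$$\hat{\boldsymbol{q}}_l^T\hat{\boldsymbol{\Sigma}}_{\boldsymbol{u}}^m\hat{\boldsymbol{q}}_k=\hat{\boldsymbol{q}}_l^T\boldsymbol{\Sigma}_{\boldsymbol{x}_j}\hat{\boldsymbol{q}}_k. \tag{6}$$

If $l=k$, both sides equal $\hat\lambda_k$. If $l>k$, the left side is zero. So is the right side, because along the circle $\boldsymbol{q}=\hat{\boldsymbol{q}}_k\cos\theta+\hat{\boldsymbol{q}}_l\sin\theta$ in $\mathcal{S}_k$, the function $\boldsymbol{q}^T\boldsymbol{\Sigma}_{\boldsymbol{x}_j}\boldsymbol{q}$ is minimal at $\theta=0$, where its derivative is $2\hat{\boldsymbol{q}}_l^T\boldsymbol{\Sigma}_{\boldsymbol{x}_j}\hat{\boldsymbol{q}}_k$.

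By (1) and (2), the index $j$ minimizes $\hat{\boldsymbol{q}}_k^T\boldsymbol{\Sigma}_{\boldsymbol{v}_i}\hat{\boldsymbol{q}}_k$ over $i\le m$, so (5) gives $\hat{\boldsymbol{q}}_k^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\hat{\boldsymbol{q}}_k\le2\epsilon$. Subtracting $\hat{\boldsymbol{q}}_l^T\boldsymbol{\Sigma}_{\boldsymbol{u}}\hat{\boldsymbol{q}}_k$ from (6) and applying the Cauchy–Schwarz inequality for the PSD matrix $\boldsymbol{\Sigma}_{\boldsymbol{v}_j}$, we get

$$\left(\hat{\boldsymbol{q}}_l^T(\hat{\boldsymbol{\Sigma}}_{\boldsymbol{u}}^m-\boldsymbol{\Sigma}_{\boldsymbol{u}})\hat{\boldsymbol{q}}_k\right)^2=\left(\hat{\boldsymbol{q}}_l^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\hat{\boldsymbol{q}}_k\right)^2\le\left(\hat{\boldsymbol{q}}_l^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\hat{\boldsymbol{q}}_l\right)\left(\hat{\boldsymbol{q}}_k^T\boldsymbol{\Sigma}_{\boldsymbol{v}_j}\hat{\boldsymbol{q}}_k\right)\le2\alpha\epsilon.$$

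The error matrix is symmetric, so this bounds all $d^2$ of its entries in the orthonormal basis $\hat{\boldsymbol{q}}_1,\ldots,\hat{\boldsymbol{q}}_d$. Hence, almost surely,

$$\|\hat{\boldsymbol{\Sigma}}_{\boldsymbol{u}}^m-\boldsymbol{\Sigma}_{\boldsymbol{u}}\|\le d\sqrt{2\alpha\epsilon}\qquad\text{for all }m\ge M. \tag{7}$$

Applying this with $\epsilon=1,\frac12,\frac13,\ldots$ proves the theorem. ∎

### 3.2. Relation to the original proof

Step 1 is a uniform counterpart of Lemma 1 of Zhitnikov et al. (2018), which states that the minimum in (5) tends to zero at each point and along convergent sequences. The idea of studying this minimum is theirs. They prove their lemmas in supplementary material that we have not seen, and we claim no novelty for this step.

The simplification lies in Step 2. It replaces their Lemma 2 on the convergence of minimizers, the restriction to a half circle that fixes signs, the successive limits of eigenvectors and eigenvalues, the separate case of equal eigenvalues, and the unwritten extension to $d>2$. The eigenvalues and eigenvectors of $\boldsymbol{\Sigma}_{\boldsymbol{u}}$ never enter the argument.

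The proof also gives a guarantee for finite groups. By a union bound, the index $M$ in (7) satisfies

$$\mathbb{P}(M>m)\le\sum_{\boldsymbol{p}\in\mathcal{N}}\mathbb{P}\left(\boldsymbol{p}^T\boldsymbol{\Sigma}_{\boldsymbol{v}}\boldsymbol{p}>\epsilon\right)^m. \tag{8}$$

Thus, for any fixed accuracy, the failure probability decays exponentially in $m$, uniformly over $\boldsymbol{\Sigma}_{\boldsymbol{u}}$ and over the ways of breaking ties.

## 4. Unbounded noise covariances

The proof of Theorem 1 is complete, and nothing in this section is needed for it. We add that applying the Cauchy–Schwarz inequality to a different matrix removes one of the two assumptions.

**Theorem 2.** *The conclusion of Theorem 1 holds under (4) alone.*

*Proof.* Fix $\epsilon>0$. Since $\lambda_{\max}(\boldsymbol{\Sigma}_{\boldsymbol{v}})$ is finite, (4) provides for each unit vector $\boldsymbol{p}$ a constant $\alpha_{\boldsymbol{p}}>0$ such that

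$$\mathbb{P}\left(\boldsymbol{p}^T\boldsymbol{\Sigma}_{\boldsymbol{v}}\boldsymbol{p}\le\epsilon,\ \lambda_{\max}(\boldsymbol{\Sigma}_{\boldsymbol{v}})\le\alpha_{\boldsymbol{p}}\right)>0.$$

By compactness, finitely many of the open balls with center $\boldsymbol{p}$ and radius $\epsilon/(2\alpha_{\boldsymbol{p}})$ cover the unit sphere. Almost surely, for each of their centers, some subject realizes the event above. The calculation in Step 1, with $\alpha_{\boldsymbol{p}}$ in place of $\alpha$, then gives (5) for some finite $M$.

Fix $m\ge M$ and $k$. By (1), (2) and (5),

$$0\le\hat{\boldsymbol{q}}_k^T\boldsymbol{\Sigma}_{\boldsymbol{u}}\hat{\boldsymbol{q}}_k\le\hat\lambda_k\le\boldsymbol{q}^T\boldsymbol{\Sigma}_{\boldsymbol{u}}\boldsymbol{q}+2\epsilon\qquad\text{for all }\boldsymbol{q}\in\mathcal{S}_k. \tag{9}$$

Taking $\boldsymbol{q}=\hat{\boldsymbol{q}}_k$ shows that the $(k,k)$ entry of the error, in the computed basis, lies in $[0,2\epsilon]$.

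Now set $\boldsymbol{B}=\boldsymbol{\Sigma}_{\boldsymbol{u}}+(2\epsilon-\hat\lambda_k)\boldsymbol{I}$ and $\beta=\lambda_{\max}(\boldsymbol{\Sigma}_{\boldsymbol{u}})+2\epsilon$. By (9), the quadratic form of $\boldsymbol{B}$ is nonnegative on $\mathrm{span}\{\hat{\boldsymbol{q}}_k,\ldots,\hat{\boldsymbol{q}}_d\}$, is at most $2\epsilon$ at $\hat{\boldsymbol{q}}_k$, and is at most $\beta$ at every unit vector. For $l>k$, the $(l,k)$ entry of the error equals $-\hat{\boldsymbol{q}}_l^T\boldsymbol{B}\hat{\boldsymbol{q}}_k$. By the Cauchy–Schwarz inequality on that span, its square is at most $2\beta\epsilon$.

Since $2\epsilon\le\beta$, the diagonal entries obey the same bound. Hence $\|\hat{\boldsymbol{\Sigma}}_{\boldsymbol{u}}^m-\boldsymbol{\Sigma}_{\boldsymbol{u}}\|\le d\sqrt{2\beta\epsilon}$ for all $m\ge M$, and we conclude by taking $\epsilon=1,\frac12,\frac13,\ldots$ as before. ∎

## 5. Conclusion

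We proved the group consistency theorem of Zhitnikov et al. (2018) in every dimension, using a finite net, one derivative and the Cauchy–Schwarz inequality. Writing the error in the computed basis makes it unnecessary to track eigenvectors or to distinguish between spectra. The argument also gives an explicit error bound, and a small variation shows that the noise covariances need not be bounded.
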